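# Privacy in preferential counts: How much does the count sheet reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant run-off results are commonly reported as a count sheet, which lists the tallies after every elimination. We study how much this sheet helps an adversary to guess a voter's ranking, assuming independent, uniformly random, complete rankings and a fixed tie-breaking order.

Suppose there are $m$ candidates and $n$ voters, and that a sheet is also published for a batch of $b$ of the voters. We show that the probability of guessing a ballot in the batch is multiplied by $\exp\Theta(\min\{\sqrt n+\ln m,\ m,\ m^2/\sqrt b\})$. This leakage is therefore negligible exactly when $b$ is much larger than $m^4$. Moreover, enlarging an electorate can increase the leakage by a factor exponential in $m$.

## 1. Introduction

An instant run-off count repeatedly eliminates the weakest candidate and passes that candidate's ballots to their next preferences. So that the public can follow the count, the tallies after each elimination are usually published. In Australia this table is called the distribution of preferences [2]. We call it the *count sheet*. A similar sheet can be drawn up for any batch of ballots, such as those from one polling place.

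McIver, Rabehaja, Wen and Morgan [10] used Quantitative Information Flow to ask how small a batch can be before its report endangers privacy. For instant run-off they considered two reports: $F$ gives the first preference tallies, and $P$ gives the tally of every complete ranking. With $m$ candidates and a uniform prior, the leakage of $F$ becomes negligible beyond about $m\ln m$ voters, and that of $P$ beyond about $m!\ln m!$ voters.

The count sheet reveals more than $F$ and less than $P$. Where in this very wide range does it belong?

The sheet has only about $m^2/2$ entries, which suggests that roughly $m^2$ voters should be enough. However, an adversary can chain its entries together. A slightly large transfer from one candidate to a second, followed by a slightly large transfer from the second to a third, supports a ranking that lists the three in that order. These small advantages multiply.

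We determine their combined effect under the uniform prior used in [10]. Our contributions are as follows.

1. We show that the adversary's best guess is a heaviest path in a graph read from the sheet (Section 4).
2. We determine the logarithm of the leakage, up to absolute constant factors, for every number of candidates, batch size and electorate size (Theorem 5.1).
3. We deduce that the threshold batch size is $m^4$. We also show that a larger electorate can leak more than a smaller one, so an assumption in the law of small samples of [10] fails for this report (Corollary 5.2).
4. We treat an adversary who wants only the first $t\ge2$ preferences. For batches of $b\ge80m^2\ln(em/t)$ voters, the logarithm of the leakage has order $tm\sqrt{\ln(em/t)/b}$ (Theorem 5.3).

## 2. Related work

The closest work is [10], from which we take the channel model, the prior and the privacy question. Its channels $F$ and $P$ are histograms, so their leakage follows from balls-into-bins estimates [11]. The count sheet is different because the quantities it reports are chosen by the ballots themselves, through the order of elimination.

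Bernhard et al. [4] give entropy-based definitions of vote privacy. Liu et al. [9] prove distributional differential privacy bounds of order $n^{-1/2}$ for histograms and for the winners of many voting rules, with the number of candidates held constant. Kuriwaki et al. [8] measure vote revelation empirically. Signature attacks, in which a coerced or bribed voter casts a recognisable ranking, are studied in [3,15,16]. Our adversary only observes. We know of no earlier work that determines how the leakage of the count sheet depends on the number of candidates.

Heaviest paths in a complete directed acyclic graph with *independent* weights are well studied [5,6], and the greedy path in Appendix C is a standard construction in that setting. Those results do not apply directly here, since our weights determine the order of the vertices. To handle this dependence we condition on the combined tally of two candidates. That is a familiar device for multinomial distributions, related to the "trails" of [9]. The routes of Section 4 are close to the ballot "pedigrees" of Tenner and Warrington [14].

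## 3. Review of quantitative information flow

We use gain functions as in [1]. A gain function $g$ assigns a non-negative reward to each guess and each value of a secret. The *vulnerability* $V_g[\upsilon]$ of a prior $\upsilon$ is the largest expected reward of a single guess. The *posterior vulnerability* $V_g[\upsilon\triangleright D]$ is the largest expected reward when the guess may depend on the output of a channel $D$. The *multiplicative leakage* is

$$\mathcal L_g[\upsilon,D]:=V_g[\upsilon\triangleright D]\,/\,V_g[\upsilon].$$

It is at least 1, and post-processing the output cannot increase it.

### 3.1. Count sheets as reporting channels

There are $n$ voters, each of whom ranks all $m\ge2$ candidates. The secret is the list of their rankings. Throughout, $\upsilon$ is the uniform prior.

The count passes through *stages* $k=m,m-1,\dots,1$. At stage $k$ there are $k$ continuing candidates, and each ballot is held by the one it ranks highest. If $k\ge2$, the *weakest* candidate is then eliminated. This is the one with the smallest tally, with ties broken by a fixed public order.

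**Definition 3.1.** Fix a batch of $b$ voters, where $1\le b\le n$. The channel $D$ announces, for every stage and every continuing candidate, the number of ballots that candidate holds and how many of them belong to the batch.

When $b=n$, this is just the sheet of the whole electorate.

**Definition 3.2.** For $1\le t\le m$, the gain function $\alpha_t$ lets the adversary name a voter in the batch and an ordered list of $t$ candidates. The gain is 1 if that voter's ranking begins with the list, and 0 otherwise. We write

$$L_t(m,b,n):=\mathcal L_{\alpha_t}[\upsilon,D],\qquad L:=L_m .$$

For $b=n$, the function $\alpha_m$ is $\alpha_{\mathcal E}$ of [10]. By symmetry among the voters, $L$ is also the factor by which the sheet multiplies the expected number of batch ballots guessed correctly.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

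## 4. The adversary's best guess

Let $u_k$ be the candidate eliminated at stage $k$, and let $u_1$ be the winner. We say that $u_k$ has *place* $k$. *Pile $k$* consists of the ballots held by $u_k$ at stage $k$. We regard the whole ballot box as pile $m+1$, whose distribution gives the first preferences.

Pile $k$ contains $S_k$ ballots, of which $B_k$ belong to the batch. For $j<k$, let $N_{kj}$ be the number of batch ballots passed from pile $k$ to $u_j$. The sheet determines all these numbers.

**Definition 4.1.** A *path* is a strictly decreasing sequence in $\{1,\dots,m+1\}$. It is *rooted* if it starts at $m+1$, and a rooted path ending at 1 is a *route*. The weight of an edge $(k,j)$ is

$$w_{kj}:=(k-1)N_{kj}/B_k,$$

or 0 if $B_k=0$. For a path $\gamma$, put

$$w(\gamma):=\prod_{(k,j)\in\gamma}w_{kj},\qquad q(\gamma):=\prod_{(k,j)\in\gamma}\frac1{k-1}.$$

Thus $w_{kj}$ compares a transfer with an even share of the pile. The *route of a ranking* lists the piles through which such a ballot would pass. After $m+1$, it consists of the successive record minima of the places, read down the ranking.

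**Lemma 4.2.** *Given the sheet, a batch voter cast a ranking with route $\gamma$ with probability $w(\gamma)/m!$ for each such ranking. Moreover,*

$$L_t=\mathbb E\max\{w(\gamma):\gamma\text{ is rooted and has at most }t\text{ edges}\},\tag{1}$$

*and the maximum is always at least 1.*

**Proof.** In Appendix A. □

Each posterior probability is therefore at most $\max_\gamma w(\gamma)$ times the prior probability. As in the capacity bound of [1], it follows that $L$ bounds the leakage of every non-negative gain function that depends only on one given batch ballot.

For example, consider this sheet with $b=n=20$.

| Stage | Ann | Ben | Cy | Di |
|---|---|---|---|---|
| 4 | 8 | 7 | 3 | 2 |
| 3 | 8 | 7 | 5 | |
| 2 | 8 | 12 | | |

Each ranking headed by the winner Ben has weight $1.4$. The ranking Di, Cy, Ben, Ann has weight $0.4\times3\times2=2.4$, and is the best guess. In first-past-the-post the adversary can do no better than guess the winner [10, Theorem 5.2]. Here the best guess begins with the candidate who came last.

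**Lemma 4.3.** *For fixed $m$, $n$ and $t$, the leakage $L_t(m,b,n)$ is non-increasing in $b$.*

**Proof.** In Appendix A. □

## 5. Privacy of the count sheet

### 5.1. Guessing a whole ballot

**Theorem 5.1.** *Under the uniform prior, for all $m\ge2$ and $1\le b\le n$,*

$$\ln L(m,b,n)\ \asymp\ \min\Big\{\sqrt n+\ln m,\ \ m,\ \ \frac{m^2}{\sqrt b}\Big\}.$$

**Proof.** The upper bound is in Appendix B and the lower bound is in Appendix C. □

The last term can be explained informally. In the first half of the count, a transfer contains about $b/m^2$ batch ballots, so its weight differs from 1 by about $m/\sqrt b$. A path with order $m$ favourable edges then has log-weight of order $m^2/\sqrt b$.

The difficulty is that a long path needs short edges. A short edge is a transfer to a candidate who is about to be eliminated, and such transfers tend to be small. If many candidates were almost tied for last place, nearly every short edge could be unfavourable. The main step of the proof shows that, on average over the count, few candidates are that close to last (Lemma C.2).

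### 5.1.1. Consequences for small samples

**Corollary 5.2.** *Under the uniform prior:*

1. *Along any sequence of parameters $(m,b,n)$, we have $L\to1$ if and only if $b/m^4\to\infty$.*
2. *For the sheet of the whole electorate,*

$$\ln L(m,n,n)\asymp\begin{cases}\sqrt n+\ln m& \text{if } n\le m^2,\\ m^2/\sqrt n& \text{if } n\ge m^2.\end{cases}$$

*In particular $L(m,m^2,m^2)\ge e^{cm}$, whereas $L(m,1,1)=m$.*

**Proof.** The first two terms in Theorem 5.1 are at least 1, which gives part 1. Part 2 follows by comparing the three terms. With a single voter, the only route of positive weight is $(m+1,1)$, and its weight is $m$. □

For fixed $m$, the count sheet therefore satisfies the law of large electorates of [10] for $\alpha_m$. The law of small samples in [10, Section 4.2] assumes in addition that a smaller election leaks at least as much as a larger one. Part 2 shows that this fails for the count sheet when $m$ is large. In a tiny electorate most eliminated candidates have no ballots to pass on, so the count reads very few later preferences. Adding voters causes more of them to be read.

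### 5.2. Guessing the leading preferences

An adversary may care only about the top of a ballot. By (1), this limits the length of the path.

**Theorem 5.3.** *Let $2\le t\le m$ and $\Lambda:=\ln(em/t)$. Under the uniform prior, if $n\ge b\ge80m^2\Lambda$, then*

$$c\,tm\sqrt{\Lambda/b}\ \le\ \ln L_t(m,b,n)\ \le\ 8\,tm\sqrt{\Lambda/b}.$$

**Proof.** In Appendices B and C. □

Within this range, the threshold batch size is $t^2m^2\ln(em/t)$. It rises from order $m^2\ln m$ for two preferences to $m^4$ for the whole ballot.

### 5.3. Comparison with Shannon leakage

**Proposition 5.4.** *Under the uniform prior, the mutual information between one batch ballot and the output of $D$ is at most $m(m-1)/(2b)$ nats.*

**Proof.** In Appendix A. □

Counting the entries of the sheet does therefore give a sufficient batch size for Shannon leakage. But when $b=m^3$ and $m\to\infty$, the mutual information tends to zero while the probability of a correct guess is multiplied by $\exp\Theta(\sqrt m)$. This is a natural instance of the divergence between the two measures pointed out by Smith [13].

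## 6. Discussion and conclusions

Under the uniform prior, the batch size beyond which a report gives negligible multiplicative help in guessing a ranking is as follows.

| Report | Threshold batch size |
|---|---|
| First preferences [10,11] | $m\ln m$ |
| Count sheet (Corollary 5.2) | $m^4$ |
| Tallies of all rankings [10,11] | $m!\ln m!$ |

Publishing every round thus needs only polynomially many voters, although many more than the size of the sheet suggests. The threshold does not depend on the size of the surrounding electorate. Both theorems also hold if the count stops as soon as a candidate has an absolute majority (Remark C.5).

The results have limits. They concern multiplicative leakage, and the absolute probability $L/m!$ of guessing a whole ballot remains small when $m$ is large. The constants in our lower bounds are too weak to recommend a batch size for a particular election. Real preferences are also far from uniform. Finding sharp constants, and treating other priors, are natural next steps.

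## Detailed proofs

Let $\mathcal F_k$ record which candidate holds each individual ballot at stages $m,\dots,k$, and let $\mathcal F_{m+1}$ be trivial. Then $u_k$, $S_k$ and $B_k$ are $\mathcal F_k$-measurable, and $w_{kj}$ is $\mathcal F_j$-measurable. Note that stage numbers *decrease* with time.

Given $\mathcal F_k$, the ballots in pile $k$ go independently and uniformly to the $k-1$ candidates continuing at the next stage. Indeed, an atom of $\mathcal F_k$ imposes a separate condition on each ballot, and for a ballot in pile $k$ that condition is invariant under permuting those candidates.

We write $x_u(k)$ for the overall tally of $u$ at stage $k$, and $\mu_k:=B_k/(k-1)$. The tallies of a continuing candidate never decrease, and $S_k\le n/k$ for $k\le m$.

**The merged count.** Condition on $\mathcal F_K$, and fix two candidates $u,v$ continuing at stage $K$. Pool their ballots and exempt them from elimination. At each stage $k=K,\dots,3$, eliminate the weakest of the *other* candidates. Send each of its ballots to the pool with probability $2/(k-1)$, and to each other remaining candidate with probability $1/(k-1)$. Let $\mathcal M$ record this entire process.

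For every ballot that enters the pool, toss an independent fair coin, assigning it to $u$ on heads and to $v$ on tails. This defines tallies $\tilde x_u(k)$ and $\tilde x_v(k)$. Let $\tau$ be the earliest stage, that is, the largest $k\le K$, at which $u$ or $v$ is the weakest of all $k$ candidates.

Up to and including stage $\tau$, this process has the law of the true count, and we identify the two. Both $u$ and $v$ continue at stage $k$ of the true count exactly when $\tau\le k$. Conditionally on $\mathcal M$, the coins remain independent and fair.

## Appendix A. Computing the posterior

**Proof of Lemma 4.2.** Fix a possible sheet, and define routes using its elimination order. By induction on the stages, a ballot box produces this sheet if and only if two conditions hold. The batch routes must use each edge the prescribed number of times, and so must the routes outside the batch. These conditions concern independent sets of ballots, so the second does not affect the posterior of the batch.

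Every assignment of routes to the batch with edge counts $N_{kj}$ has the same prior probability, namely $\prod_k(k-1)^{-B_k}$. The posterior on these assignments is therefore uniform. Given its route, each ranking is still uniform.

Such an assignment is obtained in exactly one way by splitting the batch into parts of sizes $N_{m+1,j}$, then splitting the $B_m$ ballots at vertex $m$ into parts of sizes $N_{mj}$, and so on. The number of choices at each step does not depend on the earlier choices, so each split is uniform. Hence a given voter's route is a Markov chain with transition probabilities $N_{kj}/B_k$. For every rooted path $\gamma$,

$$\Pr(\text{the route begins with }\gamma\mid\text{sheet})=q(\gamma)w(\gamma).\tag{2}$$

For a uniform ranking the corresponding probability is $q(\gamma)$. This proves the first assertion.

A list of $t$ leading preferences determines a rooted path $\gamma$ with at most $t$ edges. For a uniform ranking beginning with that list, each further step of the route goes from $k$ to a uniform $j<k$. The weights leaving a vertex with $B_k>0$ average to 1, and a rooted path of positive weight visits only such vertices. So the posterior probability of the list is $w(\gamma)$ times its prior probability.

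Conversely, the same averaging shows that a rooted path with at most $t$ edges can be extended, without lowering its weight, until it has $t$ edges or reaches 1. It then arises from a list of length $t$. This proves (1). Extending the path with no edges shows that the maximum is at least 1. □

We record one consequence. A uniform ranking visits vertex $k\le m$ with probability $1/k$. Given the sheet, a batch ballot visits it with probability $B_k/b$. Summing (2) over the rooted paths ending at $k$ shows that

$$\text{some rooted path ending at }k\text{ has weight at least }kB_k/b.\tag{3}$$

**Proof of Lemma 4.3.** Take nested batches $X\subset X'$ and publish the sheets of both, together with the overall sheet. As in the first paragraph above, the posterior of a voter in $X$ is the same as when the sheet of $X'$ is omitted. Omitting the sheet of $X$ instead is a post-processing, so it cannot increase that voter's vulnerability. After this omission, all voters in $X'$ have the same posterior. □

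**Proof of Proposition 5.4.** By Lemma 4.2, the mutual information is

$$\mathbb E\sum_{k>j}\frac{N_{kj}}b\ln w_{kj}\ \le\ \frac1b\sum_{k=2}^{m+1}\mathbb E\sum_{j<k}N_{kj}(w_{kj}-1).$$

The inner sum does not depend on how the recipients are labelled. Given $\mathcal F_k$ with $B_k>0$, the multinomial second moments show that its expectation is $k-2$. Summing over $k$ gives the result. □

## Appendix B. Upper bounds

### Small electorates

**Lemma B.1.** $L(m,b,n)\le m\,e^{\pi\sqrt n}$.

**Proof.** By Lemma 4.3 it suffices to bound $L(m,1,n)$. By (1), this is the expectation of $1/q(\gamma)$, where $\gamma$ is the route of the single batch voter.

For the rest of this proof, let $w$ denote the weights of the *whole electorate*. Let $Z_j$ be the sum of $w(\gamma)$ over the rooted paths ending at $j$, with $Z_{m+1}=1$. Applying (2) to the whole electorate gives $L(m,1,n)=\mathbb EZ_1$. We bound $Z_1$ for every sheet.

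Put $\Pi_s:=\prod_{i=1}^s(1+n/i^2)$. Define $\delta_0:=1$ and, for $s\ge1$,

$$\delta_s:=(s+1)\Pi_s-s\Pi_{s-1}=\Pi_s+\frac ns\Pi_{s-1}.$$

This sequence is non-decreasing, since $\delta_1\ge1$ and, for $s\ge1$,

$$\frac{\delta_s}{\Pi_s}=1+\frac{ns}{s^2+n}\le1+\frac{n(s+2)}{(s+1)^2}=\frac{\delta_{s+1}}{\Pi_s}.$$

We prove by downward induction on $j\le m$ that

$$Z_j\le\frac mn\sum_{i=0}^{S_j-1}\delta_i.\tag{4}$$

When $S_j\ge1$, the right side equals $(m/n)S_j\Pi_{S_j-1}$.

Give each ballot leaving pile $k$ the value $(k-1)Z_k/S_k$. Then $Z_j$ is the total value of the ballots arriving in pile $j$. Number these ballots $0,\dots,S_j-1$ in order of arrival, and consider ballot $i$.

If it came from the ballot box, its value is $m/n\le(m/n)\delta_i$. If it came from pile $k\le m$, then $S_k\le x_{u_j}(k)\le i$, because $u_k$ was weakest at stage $k$. By the induction hypothesis and $k-1\le n/S_k$, its value is at most

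$$\frac mn\cdot\frac n{S_k}\Pi_{S_k-1}\le\frac mn\delta_{S_k}\le\frac mn\delta_i .$$

This proves (4). Since $S_1=n$, Euler's product for $\sinh$ gives

$$Z_1\le m\Pi_{n-1}\le m\,\frac{\sinh(\pi\sqrt n)}{\pi\sqrt n}\le me^{\pi\sqrt n}.\qquad\square$$

### Large batches

The recipient $u_j$ is not known at stage $k$, so $N_{kj}$ need not be binomial. The next lemma bounds the effect of this selection.

**Lemma B.2.** *Let $1\le j<k\le m$, and let $f$ be non-negative and non-decreasing. Conditionally on $\mathcal F_k$,*

$$\mathbb E f(N_{kj})\le\frac{(k-j)(k-1)}{j}\ \mathbb Ef(N),\qquad N\sim\mathrm{Bin}\Big(B_k,\frac1{k-1}\Big).$$

**Proof.** The case $k=2$ is trivial. Otherwise, run the merged count from stage $k$ for two continuing candidates $u,v$ other than $u_k$. Let $N_u$ and $N_v$ be the numbers of batch ballots they receive from pile $k$. Let $E_{uv}$ be the event that $\tau\ge j$ and that $u$ is the weakest at stage $\tau$.

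Condition on $\mathcal M$. Changing a head to a tail can only lower the tallies of $u$ and raise those of $v$, and it changes no other tally. So $E_{uv}$ is decreasing in the coins. The function $f(N_u)-f(N_v)$ is increasing in the coins and has mean zero.

Harris's inequality [7] says that an increasing and a decreasing function of independent bits have non-positive covariance. Hence

$$\mathbb E\big[(f(N_u)-f(N_v))\mathbf 1_{E_{uv}}\big]\le0.$$

Sum this over ordered pairs. The event $E_{uv}$ holds exactly when $(u,v)=(u_i,u_h)$ with $j\le i<k$ and $h<i$. Writing $\varphi_i:=\mathbb Ef(N_{ki})$, we get $\sum_{i=j}^{k-1}\sum_{h\le i}(\varphi_i-\varphi_h)\le0$. Therefore

$$j\varphi_j\le\sum_{i=j}^{k-1}i\varphi_i\le(k-j)\sum_{h<k}\varphi_h=(k-j)(k-1)\,\mathbb Ef(N).\qquad\square$$

**Lemma B.3.** *We always have $L\le me^{3m}$. If $b\ge80m^2$ and $\Lambda=\ln(em/t)$, then $\ln L_t\le8tm\sqrt{\Lambda/b}$.*

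**Proof.** Let $w_*:=\max_jw_{m+1,j}$, which is $\mathcal F_m$-measurable and at most $m$. Let $\Gamma$ be the set of paths in $\{1,\dots,m\}$ with at most $t$ vertices, and put $V:=\max_{\gamma\in\Gamma}w(\gamma)$. By (1), $L_t\le\mathbb E[w_*V]$.

The function $s\mapsto(em/s)^s$ increases on $[1,m]$. Consequently $t\Lambda\le m$, and for $\gamma\in\Gamma$,

$$|\Gamma|\le e^{t\Lambda},\qquad\prod_{(k,j)\in\gamma}(k-j)\le e^{t\Lambda},\qquad\prod_{(k,j)\in\gamma}\frac{k-1}j\le m\le e^{t\Lambda}.\tag{5}$$

The middle bound uses the inequality of arithmetic and geometric means.

A binomial variable $N$ with mean $\nu>0$ has $i$th factorial moment at most $\nu^i$. Stirling numbers of the second kind are at most the unsigned ones of the first kind, so for integers $p\ge1$,

$$\mathbb EN^p\le\nu(\nu+1)\cdots(\nu+p-1)\le\nu^pe^{p(p-1)/(2\nu)}.$$

Thus, when $B_k>0$, Lemma B.2 gives

$$\mathbb E[w_{kj}^p\mid\mathcal F_k]\le\frac{(k-j)(k-1)}j\,e^{p(p-1)/(2\mu_k)}.\tag{6}$$

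Since $w_{kj}$ is $\mathcal F_j$-measurable, we can apply (6) along a path, starting from its last edge. With $p=1$, (5) gives $\mathbb E[V\mid\mathcal F_m]\le e^{3t\Lambda}\le e^{3m}$. This proves the first assertion.

Let $G$ be the event that every candidate has at least $b/(2m)$ first preferences in the batch. Chernoff's bound gives $\Pr(G^c)\le me^{-b/(8m)}$. On $G$, every $\mu_k$ is at least $\mu:=b/(2m^2)$. Take $p=\lceil\sqrt{\Lambda\mu}\rceil$. Then, on $G$,

$$\mathbb E[V\mid\mathcal F_m]\le\Big(\sum_{\gamma\in\Gamma}\mathbb E[w(\gamma)^p\mid\mathcal F_m]\Big)^{1/p}\le\exp\Big(\frac{3t\Lambda}p+\frac{t(p-1)}{2\mu}\Big)\le e^{4t\sqrt{\Lambda/\mu}}.$$

Each candidate's first preference weight has mean 1 and variance $(m-1)/b$, so $\mathbb Ew_*\le1+m/\sqrt b$. When $b\ge80m^2$, the contribution of $G^c$ to $\mathbb E[w_*V]$ is at most

$$m^2e^{3m-b/(8m)}\le e^{-b/(16m)}\le 16m/b\le m/\sqrt b.$$

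Hence $L_t\le(1+2m/\sqrt b)\exp(4\sqrt2\,tm\sqrt{\Lambda/b})$, which gives the second assertion. □

Lemma B.3 contains the upper bound of Theorem 5.3. With $t=m$, Lemmas B.1 and B.3 give the upper bound of Theorem 5.1, because $m\le9m^2/\sqrt b$ when $b<80m^2$.

## Appendix C. Lower bounds

We build a heavy path among the places between $K/2$ and $K$. Until the end of Proposition C.4, assume that the integer $K$ and the real number $\lambda$ satisfy

$$12\le K\le m,\qquad\lambda\ge1,\qquad b\ge72K\ln m,\qquad b\ge2\lambda^2K^2.\tag{7}$$

Put $\eta:=\sqrt{2K\ln m/b}\le1/6$ and $\sigma:=\sqrt n/K\ge1$.

### The tallies are balanced

Call the count *balanced* if, at every stage $k\le K$, the smallest tally is at least $1-3\eta$ times the largest, both in the batch and overall.

**Lemma C.1.** *The count is balanced with probability at least $1-2/m^2$.*

**Proof.** Move ballots one at a time, starting from the ballot box. For an ordered pair of candidates, let $\Delta$ and $A$ be the difference and the sum of their batch tallies, frozen when either is eliminated. Whenever $A$ increases by one, $\Delta$ takes a fair step of $\pm1$. So $\exp(2\eta\Delta-2\eta^2A)$ is a supermartingale.

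By the maximal inequality, the probability that $\Delta$ ever reaches $\eta A+\eta b/K$ is at most $e^{-2\eta^2b/K}=m^{-4}$. Suppose this happens for no pair. At a stage $k\le K$, the largest batch tally $x$ is at least $b/K$. It therefore exceeds the smallest by at most $2\eta x+\eta x$.

The same argument applies to the overall tallies, with $n\ge b$ in place of $b$. A union bound finishes the proof. □

A balanced count satisfies the following $\mathcal F_K$-measurable condition:

$$\text{at stage }K,\text{ all tallies are at least }\frac n{2K}\text{ and all batch tallies are at least }\frac b{2K}.\tag{8}$$

In the next two lemmas, we condition on an arbitrary outcome of $\mathcal F_K$ satisfying (8).

### Few candidates are close to last

Let $\xi_d(k)$ be the $(d+1)$th smallest overall tally at stage $k$. Let $M_k(d,y)$ be the number of continuing candidates $u$ with $x_u(k)\le\xi_d(k)+y\sigma$.

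**Lemma C.2.** *For every integer $d\ge1$ and real $y\ge1$,*

$$\sum_{K/2+d\le k<K}\mathbb EM_k(d,y)\le CK(d+y^3).$$

**Proof.** Run the merged count from stage $K$ for a pair $u,v$. For integers $z$, put

$$H_k(z):=\Pr(\tau\le k,\ \tilde x_u(k)\le z\mid\mathcal M).$$

We first show that $H_k$ has small third differences, on average over $k$.

Let $a(i,k)$ be the number of ballots entering the pool between stages $i$ and $k$. It is $\mathcal M$-measurable. Let $G_a$ be the distribution function of $\mathrm{Bin}(a,1/2)$. Subtracting the outcomes with $\tau>k$, and using the independence of the later coins, gives

$$H_k(z)=G_{a(K,k)}(z-x_u(K))-\sum_{i=k+1}^K\mathbb E\big[\mathbf 1_{\tau=i}\,G_{a(i,k)}(z-\tilde x_u(i))\mid\mathcal M\big].\tag{9}$$

Write $\nabla_hf(z):=f(z)-f(z-h)$. Fourier inversion for the binomial mass function $\nabla_1G_a$ gives

$$\|\nabla_1^3G_a\|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}\theta^2\cos^a(\theta/2)\,d\theta\le C(1+a)^{-3/2}.$$

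For a positive integer $h$, the operator $\nabla_h^3$ is a sum of $h^3$ translates of $\nabla_1^3$. So (9) yields $\|\nabla_h^3H_k\|_\infty\le Ch^3R_k$, where

$$R_k:=(1+a(K,k))^{-3/2}+\sum_{i=k+1}^K\Pr(\tau=i\mid\mathcal M)\,(1+a(i,k))^{-3/2}.$$

By (8), every pile distributed in the merged count has at least $n/(2K)$ ballots. Each enters the pool with probability at least $2/K$. Given the history up to stage $i$, including the coins, $a(i,k)$ therefore stochastically dominates a binomial variable with mean at least $(i-k)\sigma^2$.

For a binomial variable $N$ with mean $\nu$,

$$\mathbb E(1+N)^{-2}\le2\,\mathbb E\frac1{(N+1)(N+2)}\le\frac2{\nu^2},$$

so $\mathbb E(1+N)^{-3/2}\le2\nu^{-3/2}$ by Jensen's inequality. The event $\tau=i$ is determined by the history up to stage $i$. Hence

$$\mathbb ER_k\le2\sigma^{-3}\Big((K-k)^{-3/2}+\sum_{i>k}\Pr(\tau=i)(i-k)^{-3/2}\Big).$$

Since $\sum_s s^{-3/2}$ converges and $\sum_i\Pr(\tau=i)=1$, we obtain

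$$\sum_{K/2\le k<K}\mathbb ER_k\le C\sigma^{-3}.\tag{10}$$

Next, $H_k$ is non-negative and non-decreasing, so

$$\begin{aligned}H_k(z+h)&=3H_k(z)-3H_k(z-h)+H_k(z-2h)+\nabla_h^3H_k(z+h)\\&\le3H_k(z)+Ch^3R_k .\end{aligned}$$

Let $\ell$ be the $(d+1)$th smallest tally at stage $k$ among the $k-2$ candidates outside the pool. It is $\mathcal M$-measurable, and $\ell\ge\xi_d(k)$ when $\tau\le k$. Take $z=\ell-1$ and $h=\lfloor y\sigma\rfloor+1\le2y\sigma$, and take expectations:

$$\Pr\big(\tau\le k,\ x_u(k)\le\xi_d(k)+y\sigma\big)\le3\Pr\big(\tau\le k,\ x_u(k)<\ell\big)+Cy^3\sigma^3\,\mathbb ER_k.\tag{11}$$

Sum (11) over the ordered pairs $(u,v)$. The left side becomes $(k-1)\mathbb EM_k(d,y)$. If $x_u(k)<\ell$, then at most $d+2$ continuing candidates have tally at most $x_u(k)$, and at most $d+2$ candidates $u$ can have this property. So the first terms on the right sum to at most $3(k-1)(d+2)$.

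Finally, divide by $k-1\ge K/2$, sum over $k$, and apply (10) to each of the fewer than $K^2$ pairs. □

### Favourable transfers occur shortly before elimination

For $K/2<k\le K$, call the transfer from pile $k$ to a candidate *high* if it contains at least $\mu_k+\lambda\sqrt{\mu_k}$ batch ballots.

Slud's inequality [12] states that if $N\sim\mathrm{Bin}(B,p)$ with $p\le1/4$, and $r$ is an integer with $Bp\le r\le B$, then

$$\Pr(N\ge r)\ge1-\Phi\big((r-Bp)/\sqrt{Bp(1-p)}\big),$$

where $\Phi$ is the standard normal distribution function. By (7) and (8), $\mu_k\ge\lambda^2$. So $r:=\lceil\mu_k+\lambda\sqrt{\mu_k}\rceil$ satisfies $r\le\mu_k+2\lambda\sqrt{\mu_k}\le3\mu_k\le B_k$. Given $\mathcal F_k$, the transfer to any given recipient is therefore high with probability at least

$$\rho:=1-\Phi(3\lambda)\ge e^{-C\lambda^2}.$$

For $K/2\le j<K$, let $g_j$ be the least $d\ge1$ such that either $j+d=K$ or the transfer from pile $j+d$ to $u_j$ is high.

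**Lemma C.3.** $\ \mathbb E\sum_{K/2\le j<K}g_j^2\le CK\rho^{-4}$.

**Proof.** Fix $j$ and $d\ge1$, and put $k:=j+d$. The event $g_j>d$ is empty unless $k<K$, so assume this. Condition on $\mathcal F_k$. For each candidate $u$ continuing at stage $k$, we bound $\Pr(u_j=u,\ g_j>d)$ in two ways.

First, the event requires $u$ to continue through $d$ successive transfers, none of them high. Its probability is thus at most $(1-\rho)^d\le e^{-\rho d}$.

Second, put $z_u:=(x_u(k)-\xi_d(k))_+/(\sigma\sqrt d)$. Let $Y_u$ be the sum of

$$x_u(i-1)-x_u(i)-\frac{S_i}{i-1}$$

over those $i\in\{j+1,\dots,k\}$ for which $u$ continues at stage $i-1$. Given $\mathcal F_i$, such a term is a centred binomial variable whose uncentred mean is at most $n/(i(i-1))\le4\sigma^2$. Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, successive conditioning gives

$$\mathbb E\exp\big(\pm Y_u/(\sigma\sqrt d)\big)\le e^4.\tag{12}$$

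At least one of the $d+1$ weakest candidates at stage $k$, say $v$, still continues at stage $j$. If $u_j=u$, then $x_u(j)\le x_v(j)$. When $z_u>0$, this forces

$$Y_v-Y_u\ge x_u(k)-x_v(k)\ge z_u\sigma\sqrt d .$$

By (12) and Cauchy–Schwarz, $\mathbb E\exp((Y_v-Y_u)/(2\sigma\sqrt d))\le e^4$ for each fixed $v$. Markov's inequality and a union bound over $v$ give

$$\Pr(u_j=u)\le(d+1)e^{4-z_u/2}.$$

This also holds trivially when $z_u=0$.

Take the geometric mean of the two bounds and sum over $u$:

$$\begin{aligned}\Pr(g_j>d\mid\mathcal F_k)&\le C\sqrt d\,e^{-\rho d/2}\sum_ue^{-z_u/4}\\&\le C\sqrt d\,e^{-\rho d/2}\sum_{s\ge1}e^{-(s-1)/4}M_k(d,s\sqrt d).\end{aligned}$$

Lemma C.2 now gives $\sum_j\Pr(g_j>d)\le CKd^2e^{-\rho d/2}$. Therefore

$$\mathbb E\sum_jg_j^2\le K+CK\sum_{d\ge1}(2d+1)d^2e^{-\rho d/2}\le CK\rho^{-4}.\qquad\square$$

### Building the path

**Proposition C.4.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, under (7), the following holds with probability at least $1/2$. The count is balanced, and some path with vertices in $[K/2,K)$ has at least $c_1e^{-C_1\lambda^2}K-1$ edges, each with log-weight at least $\lambda K/(4\sqrt b)$.*

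**Proof.** By Lemma C.3 and Markov's inequality, for a suitable $C$ the probability that (8) holds but $\sum_jg_j^2>CK\rho^{-4}$ is at most $1/4$. By Lemma C.1, with probability at least $1/2$ the count is balanced and $\sum_jg_j^2\le CK\rho^{-4}$. We work on this event.

Set $j_0:=\lceil K/2\rceil$ and $j_{i+1}:=j_i+g_{j_i}$, stopping when $j_s=K$. By Cauchy–Schwarz,

$$(K/3)^2\le\Big(\sum_{i<s}g_{j_i}\Big)^2\le s\cdot CK\rho^{-4}.$$

So $s\ge c\rho^4K$. All $s-1$ edges of the path $(j_{s-1},\dots,j_0)$ are high transfers.

For such an edge $(k,j)$, balance gives $B_k\le2b/k$, and hence $\mu_k\le8b/K^2$. Its weight is at least $1+\lambda/\sqrt{\mu_k}\ge1+\lambda K/(3\sqrt b)$. Since $\lambda K\le\sqrt b$, the logarithm of this is at least $\lambda K/(4\sqrt b)$. □

We also need a bound for small $m$. For $N\sim\mathrm{Bin}(b,1/m)$, (1) gives

$$L_t\ge L_1\ge1+\mathbb E(mN/b-1)_+ .$$

For fixed $m$, the quantity $\sqrt b\,\mathbb E(mN/b-1)_+$ is positive for every $b$, and has positive lower limit by the central limit theorem. Hence for every $m_0$ there is $c(m_0)>0$ with

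$$\ln L_t\ge c(m_0)/\sqrt b\qquad\text{whenever }m\le m_0.\tag{13}$$

**Lower bound in Theorem 5.1.** We first prove that, for every $n\ge b$,

$$\ln L(m,b,n)\ge c\min\{\sqrt b+\ln m,\ m^2/\sqrt b\}.\tag{14}$$

Put $K:=\min\{m,\lfloor\sqrt b/72\rfloor\}$, and let $K_0\ge12$ be a large absolute constant.

*Case 1: $\ln m>\sqrt b$.* Some candidate has a first preference in the batch, so $L\ge m/b$. Also $\ln b<2\ln\ln m\le(2/e)\ln m$. Thus $\ln L\ge(1-2/e)\ln m$, which implies (14).

*Case 2: $\ln m\le\sqrt b$ and $K<K_0$.* Then $m$ is bounded by an absolute constant, and (13) implies (14).

*Case 3: $\ln m\le\sqrt b$ and $K\ge K_0$.* Now (7) holds with $\lambda=1$. Also $\ln m\le144K$, so $\eta\le17K/\sqrt b$.

Take the path of Proposition C.4, and let $k$ be its first vertex. By (3) and balance, some rooted path ending at $k$ has weight at least $1-3\eta\ge e^{-6\eta}$. Joining the two gives a rooted path of log-weight at least

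$$\big(c_1e^{-C_1}K-1\big)\frac K{4\sqrt b}-\frac{102K}{\sqrt b}\ \ge\ \frac{cK^2}{\sqrt b},$$

provided $K_0$ is large enough. This path exists with probability at least $1/2$, and the maximum in (1) is always at least 1. Jensen's inequality gives $\ln L\ge cK^2/\sqrt b$, which implies (14).

To finish, put $b':=\max\{b,\min\{n,m^2\}\}$. By Lemma 4.3, $L(m,b,n)\ge L(m,b',n)$. Applying (14) at $b'$ bounds $\ln L(m,b,n)$ below by a constant times

- $m^2/\sqrt b$, if $b\ge m^2$;
- $m$, if $b<m^2\le n$;
- $\min\{\sqrt n+\ln m,\ m\}$, if $n<m^2$.

Each of these is at least the minimum in the theorem. □

**Lower bound in Theorem 5.3.** By (13), we may assume that $m$ exceeds a large absolute constant. Take $K=m$ and $\lambda^2:=\max\{1,\Lambda/(2C_1)\}$. Then $\lambda^2\le\Lambda$, so (7) holds.

Since $e^{-C_1\lambda^2}\ge e^{-C_1}\sqrt{t/(em)}$, the path of Proposition C.4 has at least $c\sqrt{mt}\ge ct$ edges. Shorten it to $t-1$ edges if it is longer. As $t\ge2$, it still has at least $ct$ edges.

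Prepend the edge from $m+1$ to its first vertex. By balance at stage $m$, this edge has weight at least $1-3\eta$. The resulting rooted path has at most $t$ edges, and its log-weight is at least

$$c\,tm\sqrt{\Lambda/b}-6\sqrt{2m\ln m/b}.$$

For large $m$, the second term is at most half the first. Equation (1) and Jensen's inequality complete the proof. □

**Remark C.5.** Suppose the sheet ends at the first stage where a candidate holds more than $n/2$ ballots. The upper bounds still hold, because truncation is a post-processing.

The lower bounds use either first preferences alone, or a rooted path ending at a place $j\ge K/2\ge6$ in a balanced count. In the latter case, no tally exceeds $n/3$ up to stage $j$, so the candidates on the path and its weight are visible on the shortened sheet. The adversary can guess those candidates in order, followed by the most likely completion. Lemma 4.3 has the same proof for shortened sheets. Hence Theorems 5.1 and 5.3 hold for this channel too.
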